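# Resolving the Beta Negative Binomial Process from Document Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The beta-negative binomial process (BNBP) generates the length of a document together with its topics. We ask what the lengths reveal when the words are discarded. We show that their distribution determines every weight of the underlying beta process, both for the BNBP and for its hierarchical extension (the HBNBP). We then find a sharp threshold for the number of weights that $D$ lengths can resolve. With mass $\gamma$ and concentration $\theta$, the threshold is $\sqrt{\gamma\theta\log D}$, which is asymptotically the square root of the number of topics present in the corpus. With a discount $\alpha\in(0,1)$, it is
$$\frac{\Gamma(\alpha+1/2)}{2\sqrt{\pi}\,\Gamma(\alpha)}\cdot\frac{\log D}{\log\log D}.$$
Below the threshold we obtain the optimal error exponent and show that the posterior attains it. The thresholds and exponents are the same for the BNBP and the HBNBP.

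## 1 Introduction

An admixture model describes each individual in a population as a blend of latent classes. In text analysis the individuals are documents and the classes are topics. The most familiar models, including the hierarchical Dirichlet process (Teh et al., 2006), take the number of words in each document as given. All of their information about the topics comes from the identities of the words.

Models built from counts work differently. They draw the number of words that each topic contributes to a document, and the length is the sum of these counts. Examples are the gamma Poisson process (Titsias, 2007) and the *beta-negative binomial process* of Broderick, Mackey, Paisley, and Jordan (2015) and Zhou et al. (2012). Broderick et al. (2015) count the random length among the merits of their model. They also suggest that sensitivity to length explains the success of its hierarchical version in a classification experiment. Later work has described the marginal, combinatorial, and posterior structure of such processes given the counts (Zhou, 2014; Heaukulani and Roy, 2016; James, 2017). We know of no work that measures the information carried by the lengths themselves.

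Suppose, then, that we record the length of every document and never read a word. For the gamma Poisson process we learn nothing about the relative weights of the topics. The lengths depend only on the total mass of the gamma process, and that mass is independent of the normalized weights. The BNBP is at the opposite extreme: its length distribution determines the entire infinite sequence of weights.

Our main contribution is to determine how quickly these weights come into view. There is an explicit rank $m_D$ such that the weights before it are located accurately by $D$ lengths, while those after it cannot be located accurately at the scale of their spacing. A second contribution is a stability theorem for the HBNBP. The extra layer of that model makes lengths heavy-tailed and replaces a simple generating function by a product of hypergeometric functions. We show that, to leading order, this costs nothing.

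Section 2 specifies the models. Section 3 treats identifiability and stability. Section 4 states the asymptotic results and compares them with earlier work, and Section 5 concludes. The proofs are in the appendices.

## 2 Priors for count vectors

### 2.1 Beta process

Fix a *mass* $\gamma>0$, a *discount* $\alpha\in[0,1)$, and a *concentration* $\theta>-\alpha$. The weights of the three-parameter beta process without fixed atoms (Teh and Görür, 2009; Broderick, Jordan, and Pitman, 2012) form a Poisson process on $(0,1)$ with intensity
$$\nu(db)=A\,b^{-1-\alpha}(1-b)^{\theta+\alpha-1}\,db,\qquad A=\frac{\gamma\,\Gamma(1+\theta)}{\Gamma(1-\alpha)\Gamma(\theta+\alpha)}.$$
The classical beta process has $\alpha=0$ and $A=\gamma\theta$. We rank the weights as $b_1>b_2>\cdots$ and write $\mathbf b=(b_k)_{k\ge1}$. Their sum is finite almost surely. With $b_0=1$, the *gap* at rank $k$ is
$$g_k=\min(b_{k-1}-b_k,\ b_k-b_{k+1}).$$

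### 2.2 Negative binomial counts

Fix a shape $r>0$. Given $\mathbf b$, topic $k$ contributes $i_{d,k}$ words to document $d$, independently over $d$ and $k$. The two models are
$$\begin{aligned}
\text{BNBP:}\quad & i_{d,k}\sim \mathrm{NB}(r,b_k),\\
\text{HBNBP:}\quad & b_{d,k}\sim\mathrm{Beta}\big(\tau\beta b_k,\ \tau(1-\beta b_k)\big),\qquad i_{d,k}\sim \mathrm{NB}(r,b_{d,k}).
\end{aligned}$$
Here $\tau>0$ and $\beta\in(0,1]$ are the document-level concentration and mass. This is the hierarchy used in the samplers of Broderick et al. (2015). Their displayed definition also normalizes the top-level weights, which we do not do.

Let $\pi_b$ be the mass function of the count at an atom of weight $b$. Write $(r)_i$ for the rising factorial and put $a=\tau\beta b$. In the two models, respectively,
$$\pi_b(i)=\frac{(r)_i}{i!}\,b^i(1-b)^r,\qquad
\pi_b(i)=\frac{(r)_i(a)_i}{i!}\,\frac{\Gamma(\tau)\,\Gamma(\tau-a+r)}{\Gamma(\tau-a)\,\Gamma(\tau+r+i)}.\tag{1}$$
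In both, $1-\pi_b(0)$ is asymptotically proportional to $b$ as $b\to0$. The *length* $N_d=\sum_k i_{d,k}$ is therefore finite almost surely.

We observe only $N_1,\dots,N_D$. The hyperparameters are known, fixed, and common to all documents.

## 3 Identifiability from lengths

Define
$$G_{\mathbf b}(z)=\mathbb E[z^{N_1}\mid\mathbf b],\qquad E_{\mathbf b}(s)=\prod_k(1-b_ks).$$
The function $E_{\mathbf b}$ is entire, and its zeros are the reciprocals of the weights. For the BNBP,
$$E_{\mathbf b}(z)=\big(G_{\mathbf b}(0)/G_{\mathbf b}(z)\big)^{1/r},\qquad z\in[0,1],\tag{2}$$
so identifiability is immediate. We have no such formula for the HBNBP, but the following theorem covers both models.

**Theorem 1.**

**Summary:** The length distribution determines the ranked weights, and it determines $E_{\mathbf b}$ with nearly Lipschitz stability.

**Detailed:** Let $\mathcal K$ be the set of nonincreasing, nonnegative sequences bounded termwise by a given summable sequence with supremum $\bar b\in(0,1)$. In either model, for every $\eta\in(0,1)$ there is a constant $C$ such that
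$$\max_{|s|\le1}|E_{\mathbf b}(s)-E_{\mathbf b'}(s)|\le C\Big(\max_{z\in[0,1]}|G_{\mathbf b}(z)-G_{\mathbf b'}(z)|\Big)^{1-\eta}\qquad\text{for all }\mathbf b,\mathbf b'\in\mathcal K.$$

The proof is in Appendix B. We need the exponent to be arbitrarily close to one in order to obtain the exact constants below.

## 4 Asymptotics

We say that a weight is *resolved* if it can be estimated with an error that is negligible compared with its gap. Small relative error would be too weak a requirement. When $\alpha>0$, the prior alone gives $b_k\sim(\alpha k/A)^{-1/\alpha}$.

Let $L=\log D$, with $D\ge16$, and let
$$\kappa=\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha+1)}.$$
We define a threshold $m_D$ and, for $x\in(0,1)$, an exponent $R_D(x)$:
$$\begin{aligned}
\alpha=0:\quad & m_D=\sqrt{\gamma\theta L}, && R_D(x)=\tfrac12(1-x)^2L;\\
\alpha>0:\quad & m_D=\frac{\alpha\kappa}{2}\frac{L}{\log L}, && R_D(x)=\frac{\alpha L}{\log L}\int_x^1\operatorname{arccosh}\big((u/x)^{1/(2\alpha)}\big)\,du.
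\end{aligned}$$
The next two theorems hold for both models. Probabilities are taken under the joint law of the weights and the data. We write $\mathbf b'$ for a draw from the posterior given $N_1,\dots,N_D$, and $\hat b$ ranges over all estimators based on these lengths.

**Theorem 2.**

**Summary:** The lengths resolve the largest $(1+o(1))\,m_D$ weights and no others.

**Detailed:** Fix $\delta\in(0,1)$ and let $D\to\infty$.

(a) In probability,
$$\max_{k\le(1-\delta)m_D}\frac{|b_k'-b_k|}{g_k}\to0.$$

(b) For every sequence of ranks $k=k_D\ge(1+\delta)m_D$,
$$\lim_{\eta\to0}\ \limsup_{D\to\infty}\ \sup_{\hat b}\ \mathbb P\big(|\hat b-b_k|\le\eta g_k\big)=0.$$

**Theorem 3.**

**Summary:** Below the threshold, the optimal error exponent is $R_D$, and the posterior attains it.

**Detailed:** Suppose that $k/m_D\to x\in(0,1)$. For every $\eta\in(0,1)$,
$$\mathbb P\big(|b_k'-b_k|\le g_ke^{-(1-\eta)R_D(x)}\big)\to1,\qquad
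\sup_{\hat b}\mathbb P\big(|\hat b-b_k|\le g_ke^{-(1+\eta)R_D(x)}\big)\to0.$$

The recovery statements are proved in Appendix C and the lower bounds in Appendix D. Neither $m_D$ nor $R_D$ involves $r$, $\tau$, or $\beta$. We also do not need the lengths to have finite mean.

Table 1 compares $m_D$ with the number $K_D$ of topics that occur in the corpus. This number is Poisson with mean $\int(1-\pi_b(0)^D)\,\nu(db)$. The mean is asymptotic to $\gamma\theta L$ when $\alpha=0$ and is of order $D^\alpha$ otherwise. In particular, the classical beta process satisfies
$$m_D/\sqrt{K_D}\to1\quad\text{in probability},$$
whatever the values of the hyperparameters.

*Table 1. Leading-order behavior, common to the BNBP and the HBNBP.*

| Discount | Topics present | Weights resolved by lengths | $\log D$ needed to resolve $b_k$ |
|---|---|---|---|
| $\alpha=0$ | $\gamma\theta L$ | $\sqrt{\gamma\theta L}$ | $k^2/(\gamma\theta)$ |
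| $0<\alpha<1$ | order $D^\alpha$ | $\alpha\kappa L/(2\log L)$ | $2k\log k/(\alpha\kappa)$ |
| $\alpha=1/2$ | order $\sqrt D$ | $L/(2\pi\log L)$ | $2\pi k\log k$ |

The constants have an informal explanation. The $n$th Taylor coefficient of $E_{\mathbf b}$ has size roughly $b_1\cdots b_n$, and the noise has size roughly $D^{-1/2}$. About $m_D/\kappa$ coefficients are therefore visible. When the weights decay geometrically, $\kappa=1$ and each coefficient yields one weight. When they decay polynomially, only a fraction $\kappa<1$ of the coefficients go toward locating individual weights. The others constrain the smaller weights collectively.

**Comparison with earlier work.** The closest statistical results concern finite sums of $n$ Bernoulli variables. Diakonikolas, Kane, and Stewart (2016) show that estimating the parameters to accuracy $\epsilon$ takes $2^{\Omega(1/\epsilon)}$ samples in the worst case when $n\ge1/\epsilon$. Fotakis et al. (2017) give an upper bound of $2^{O(n\max(\log(1/\epsilon),\log n))}$ in a richer sampling model. Our lower bound borrows from the former paper the device of changing only the constant term of the polynomial whose roots are the parameters. We apply it to a typical infinite configuration, and we obtain matching constants rank by rank. Finite sums of geometric variables also arise when optical modes are reconstructed from photon counts. Goldschmidt et al. (2013) and Burenkov et al. (2017) study that problem numerically and experimentally.

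On the analytic side, Batenkov, Demanet, and Mhaskar (2019) give optimal bounds for extrapolating entire functions from noisy values. The constant $\kappa$ comes from a constrained equilibrium problem of the kind introduced by Rakhmanov (1996). Kuijlaars (2000) used such problems to determine which eigenvalues the Lanczos method finds. The value $\kappa=2/\pi$ at $\alpha=1/2$ is familiar from spectral differentiation (Weideman and Trefethen, 1988). Our use of mixtures of arcsine laws follows Buyarov and Rakhmanov (1999).

## 5 Conclusions

We have shown that document lengths determine all of the weights of a beta process under negative binomial sampling, and we have found how many weights they resolve and how accurately. This gives a precise form to the idea that length is informative in the BNBP. It also sets a limit on that idea, since the resolved weights are a vanishing fraction of the topics present.

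Our analysis concerns the generative model with a common shape $r$. The experiments of Broderick et al. (2015) set each document's shape from its observed length, so our theorems do not directly explain those experiments. The behavior at ranks $m_D+o(m_D)$ also remains open.

## References

- Batenkov, D., Demanet, L., and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35. arXiv:1806.09749.
- Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* Springer.
- Broderick, T., Jordan, M. I., and Pitman, J. (2012). Beta processes, stick-breaking and power laws. *Bayesian Analysis* 7.
- Broderick, T., Mackey, L., Paisley, J., and Jordan, M. I. (2015). Combinatorial clustering and the beta negative binomial process. *IEEE TPAMI* 37. arXiv:1111.1802.
- Burenkov, I. A., et al. (2017). Full statistical mode reconstruction of a light field via a photon-number resolved measurement. arXiv:1704.05503.
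- Buyarov, V. S., and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics* 190.
- Diakonikolas, I., Kane, D. M., and Stewart, A. (2016). Properly learning Poisson binomial distributions in almost polynomial time. *COLT.* arXiv:1511.04066.
- Fotakis, D., Kontonis, V., Krysta, P., and Spirakis, P. (2017). Learning powers of Poisson binomial distributions. arXiv:1707.05662.
- Goldschmidt, E. A., et al. (2013). Mode reconstruction of a light field by multiphoton statistics. *Physical Review A* 88, 013822.
- Heaukulani, C., and Roy, D. M. (2016). The combinatorial structure of beta negative binomial processes. *Bernoulli* 22.
- James, L. F. (2017). Bayesian Poisson calculus for latent feature modeling via generalized Indian buffet process priors. *Annals of Statistics* 45.
- Kuijlaars, A. B. J. (2000). Which eigenvalues are found by the Lanczos method? *SIAM Journal on Matrix Analysis and Applications* 22.
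- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
- Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sbornik: Mathematics* 187.
- Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.
- Teh, Y. W., and Görür, D. (2009). Indian buffet processes with power-law behavior. *NIPS.*
- Teh, Y. W., Jordan, M. I., Beal, M. J., and Blei, D. M. (2006). Hierarchical Dirichlet processes. *JASA* 101.
- Titsias, M. K. (2007). The infinite gamma-Poisson feature model. *NIPS.*
- Weideman, J. A. C., and Trefethen, L. N. (1988). The eigenvalues of second-order spectral differentiation matrices. *SIAM Journal on Numerical Analysis* 25.
- Zhou, M. (2014). Beta-negative binomial process and exchangeable random partitions for mixed-membership modeling. *NIPS.*
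- Zhou, M., Hannah, L., Dunson, D., and Carin, L. (2012). Beta-negative binomial process and Poisson factor analysis. *AISTATS.*

## Appendix A: Preliminaries

The letters $C$ and $c$ denote positive constants. They may depend on the hyperparameters and on quantities held fixed in an argument, but not on $D$ or on a rank. We write $\log_+u=\log\max(u,1)$.

### A.1 Regular weight sequences

The values $T_j=\nu[b_j,1)$, with $T_0=0$, are the arrival times of a unit-rate Poisson process. Since $b^{-1-\alpha}((1-b)^{\theta+\alpha-1}-1)$ is integrable on $(0,1)$,
$$T_j=A\log(1/b_j)+O(1)\quad(\alpha=0),\qquad T_j=(A/\alpha)\,b_j^{-\alpha}+O(1)\quad(\alpha>0).\tag{3}$$
For a *center* $M\in\{0,1,\dots\}$, put $d_j=1+|j-M|$. Let $\mathcal T(M,W)$ be the event that
$$|T_j-T_M-(j-M)|\le Wd_j^{0.6}\quad\text{and}\quad T_{j+1}-T_j\ge W^{-1}d_j^{-2}\qquad\text{for all }j\ge0.$$
Its probability tends to one as $W\to\infty$, uniformly in $M$. For the first condition, apply the law of the iterated logarithm on each side of $M$. For the second, use a union bound.

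The sequences in $\mathcal T(0,W)$ lie in a single class $\mathcal K$ of the kind in Theorem 1. They also satisfy $g_j\ge c\,b_jj^{-3}$, because the density of $\nu$ on $[b_j/2,\bar b]$ is at most $Cj/b_j$.

### A.2 Propagation of smallness

We use the two-constants theorem (Ransford, 1995, Chapter 4). Suppose that $f$ is analytic on a bounded domain, that $|f|\le B$ there, and that $|f|\le\epsilon\le B$ on a line segment in the domain. Then $|f|\le\epsilon^\omega B^{1-\omega}$, where $\omega$ is the harmonic measure of the segment. This measure is bounded below on compact subsets of the domain.

If the domain is a disc whose radius tends to infinity, then $\omega\to1$ locally uniformly. Consider a family of entire functions $F$ that is uniformly bounded on each disc. It follows that, for every $\rho>0$ and $\eta\in(0,1)$,
$$\max_{|s|\le\rho}|F|\le C\Big(\max_{[0,1]}|F|\Big)^{1-\eta}.\tag{4}$$

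### A.3 Arcsine laws

For a compact interval $I$, let $\omega_I$ be the arcsine law on $I$. The Green function of the complement of $I$ is
$$U_I(\xi)=\int\log|\xi-y|\,\omega_I(dy)-\log(|I|/4).$$
It is continuous and nonnegative on $\mathbb C$, vanishes on $I$, and decreases as $I$ grows. For $I=[v-u,v+u]$ and real $\xi\notin I$, it equals $\operatorname{arccosh}(|\xi-v|/u)$.

Suppose that $\alpha>0$, and let $\sigma(dt)=\alpha t^{-1-\alpha}dt$ on $(0,\infty)$. For $\epsilon\in[0,1)$, comparing the masses of half-lines gives
$$\int_0^\infty\omega_{[\epsilon t,t]}\,\sigma(dt)=\kappa_\epsilon\,\sigma,\qquad \kappa_\epsilon=\int y^\alpha\,\omega_{[\epsilon,1]}(dy).\tag{5}$$
A beta integral gives $\kappa_0=\kappa$, and $\kappa_\epsilon\to\kappa$ as $\epsilon\to0$. Define
$$\Psi(\xi)=\kappa^{-1}\int_1^\infty U_{[0,t]}(\xi)\,\sigma(dt).$$
This function is continuous, vanishes on $[0,1]$, and satisfies $\Psi(\xi)\ge\Psi(|\xi|)$. At infinity it is at most $\kappa^{-1}\log|\xi|+O(1)$. By (5), its Riesz measure off $[0,1]$ is the restriction of $\sigma$ to $(1,\infty)$.

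For real $\xi>t$, we have $U_{[0,t]}(\xi)=2\operatorname{arccosh}\sqrt{\xi/t}$. The substitution $u=t^{-\alpha}$ then gives
$$m_D\,\Psi(x^{-1/\alpha})=R_D(x).\tag{6}$$

## Appendix B: Proof for Section 3

**Proof of Theorem 1.** The class $\mathcal K$ is compact in $\ell^1$. On it, $G_{\mathbf b}(0)$ is bounded below and $E_{\mathbf b}$ is uniformly bounded on each disc. For the BNBP, the theorem follows from (2) and (4).

For the HBNBP, put $F=E_{\mathbf b}-E_{\mathbf b'}$ and $\|F\|=\max_{|s|\le1}|F|$. If the theorem fails, there is a sequence of pairs $(\mathbf b,\mathbf b')$ and positive numbers $\epsilon\to0$ with
$$\max_{[0,1]}|G_{\mathbf b}-G_{\mathbf b'}|\le\epsilon,\qquad\|F\|\ge\epsilon^{1-\eta}.$$
We may assume that both members of the pair converge in $\ell^1$. All bounds below refer to late terms of this sequence.

Call a quantity *moderate* if it is $O(\|F\|\epsilon^{-c})$ for every $c>0$. Call it *negligible* if it is $O(\|F\|\epsilon^{c})$ for some $c>0$. Thus $\epsilon$ is negligible, and by (4), $F$ is moderate on every disc. The two-constants theorem gives the following principle.

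(P) An analytic function that is moderate on a fixed domain and negligible on a fixed segment in it is negligible on compact subsets of the domain.

We will show that $\|F\|$ is negligible, which is impossible.

**Sums over atoms.** Put $a_k=\tau\beta b_k$, $a_k'=\tau\beta b_k'$, and $\bar a=\tau\beta\bar b<\tau$. Let $Z$ consist of $0$ and the limits of all the $a_k$ and $a_k'$. It is a countable compact subset of $[0,\bar a]$. For $f$ analytic on a fixed neighborhood of $Z$, not necessarily connected, write
$$\langle f\rangle=\sum_k\big(f(a_k)-f(a_k')\big).$$
Take a fixed cycle in that neighborhood that winds once around $Z$ and does not wind around any point outside the neighborhood. Cauchy's formula gives
$$\langle f\rangle=\frac1{2\pi i}\oint f(v)\,\frac{d}{dv}\log\frac{E_{\mathbf b}(\tau\beta/v)}{E_{\mathbf b'}(\tau\beta/v)}\,dv.$$
Near the cycle, the numerator and denominator are bounded away from zero and their difference is moderate. Hence
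$$|\langle f\rangle|\le(\text{a moderate factor independent of }f)\cdot\sup|f|.\tag{7}$$

**The generating function near one.** Fix $\rho\in(0,1/2]$ with $\bar a+3\rho<\tau$. Let $\Omega$ be the complex $\rho/2$-neighborhood of $[0,\bar a]$.

At $z=1-e^{-y}$, the generating function of one count is $\phi(y,a)=\mathbb E(1+e^{-y}Y)^{-r}$, where $Y$ is beta prime with parameters $(a,\tau-a)$. The Mellin–Barnes integral for $(1+u)^{-r}-1$, together with the moments of $Y$, gives
$$\phi(y,a)=1+\frac1{2\pi i}\int_{\Re s=\rho}\frac{\Gamma(-s)\Gamma(r+s)}{\Gamma(r)}\,\frac{\Gamma(a+s)\Gamma(\tau-a-s)}{\Gamma(a)\Gamma(\tau-a)}\,e^{-sy}\,ds.\tag{8}$$
The gamma factors decay like $e^{-2\pi|\Im s|}$ times a power of $|\Im s|$. So (8) continues $\phi$ analytically to $a\in\Omega$ and $|\Im y|<3\pi/2$. On this region $\phi=1+O(e^{-\rho\Re y})$ uniformly, and $\phi(y,0)=1$.

Choose $y_0>1$ so that $|\phi-1|\le1/2$ when $\Re y>y_0-1$. By (7), $\langle\log\phi(y,\cdot)\rangle$ is uniformly moderate on this half-strip. For real $y$ it equals $\log G_{\mathbf b}(z)-\log G_{\mathbf b'}(z)=O(\epsilon)$.

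We now take the jump across the branch cut, as in the inversion formula for Thorin measures (Bondesson, 1992):
$$J(y,a)=\frac{\log\phi(y+i\pi,a)-\log\phi(y-i\pi,a)}{2\pi i},\qquad y\ge y_0.$$
Applying (P) on translates of one rectangle shows that $\langle J(y,\cdot)\rangle$ is negligible, uniformly in $y\ge y_0$.

The integral for $\phi(y+i\pi,a)-\phi(y-i\pi,a)$ is the one in (8) with $\Gamma(-s)$ replaced by $2\pi i/\Gamma(1+s)$. Move its contour to $\Re s=\tau-\Re a+1/2$, crossing only the pole at $s=\tau-a$. Passing to logarithms multiplies the difference by $1+O(e^{-\rho y})$. Uniformly on $\Omega$, we obtain
$$J(y,a)=e^{-(\tau-a)y}\big(\chi(a)+O(e^{-\rho y})\big),\qquad
\chi(a)=\frac{\Gamma(\tau)\,\Gamma(r+\tau-a)}{\Gamma(r)\Gamma(a)\Gamma(\tau-a)\Gamma(1+\tau-a)}.\tag{9}$$
The only zero of $\chi$ in $\Omega$ is a simple zero at $0$.

**Removing atoms from the top.** For real $p\notin Z$, write $\langle f\rangle_{>p}$ for $\langle f\,1\{\Re a>p\}\rangle$, and define $\langle f\rangle_{<p}$ in the same way. The bound (7) applies to both. Call $p$ *good* if $\langle f\rangle_{>p}$ is negligible uniformly over analytic $f$ on $\Omega$ with $|f|\le1$ and $f(0)=0$.

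The value $p=\tau$ is trivially good. We claim that if $p\le\tau$ is good, then so is every $q\in(p-\rho,p)\setminus Z$.

Since $p$ is good, $\langle J(y,\cdot)\rangle_{<p}$ is negligible uniformly in $y$. Therefore
$$\hat J(\lambda)=\int_{y_0}^\infty e^{(\tau-\lambda)y}\,\langle J(y,\cdot)\rangle_{<p}\,dy$$
is negligible for $\lambda\in[\tau+1,\tau+2]$. By (7) and (9),
$$\hat J(\lambda)=\Big\langle\frac{\chi(a)\,e^{(a-\lambda)y_0}}{\lambda-a}\Big\rangle_{<p}+\text{a remainder},$$
where the remainder is analytic on $\Re\lambda>p-\rho$ and moderate on compact subsets. By (7) again, $\hat J$ is moderate on compact subsets of the connected set $\{\Re\lambda>p-\rho\}\setminus Z$. By (P), it is negligible on them.

Integrate $\hat Jf/\chi$ around a thin rectangle in $\Omega\cap\{\Re\lambda>p-\rho\}$ that encloses $Z\cap(q,p)$ and no other point of $Z$. The function $f/\chi$ is analytic because $f(0)=0$. The integral is negligible, and it equals $2\pi i(\langle f\rangle_{>q}-\langle f\rangle_{>p})$. This proves the claim.

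After finitely many steps we reach a good $p<0$. Now take $f(a)=\log(1-sa/(\tau\beta))$ for $s\in[0,\beta/4]$. Then $\langle f\rangle=\log(E_{\mathbf b}(s)/E_{\mathbf b'}(s))$, so $F$ is negligible on this segment. By (P), $\|F\|$ is negligible, a contradiction. ∎

## Appendix C: Proofs for Section 4, recovery

We first estimate the size of $E_{\mathbf b}$. Define
$$\begin{aligned}
\alpha=0:\quad&h(s)=\tfrac A2\log^2|s|, && \ell(s)=\log^2|s|;\\
\alpha>0:\quad&h(s)=\int_0^\infty\log|1-bs|\,Ab^{-1-\alpha}\,db, && \ell(s)=|s|^\alpha.
\end{aligned}$$

**Lemma 4.** Uniformly over $\mathbf b\in\mathcal T(0,W)$, as $|s|\to\infty$,
$$\log|E_{\mathbf b}(s)|\le h(s)+o(\ell(s)).$$
If $|s|=1/(b_k\pm tg_k)$ with $t\in(0,1/2]$, then also, uniformly in $t$,
$$\log|E_{\mathbf b}(s)|\ge\log t+h(s)-o(\ell(s)).$$

*Proof.* Put $u_j=b_j|s|$. On the stated circles, $|1-b_js|\ge ck^{-3}$ for $j\ne k$, and $|1-b_ks|\ge ctk^{-3}$.

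Let $\alpha=0$. By (3), $\sum_j\log_+u_j=h(s)+o(\ell(s))$ and $\sum_j\min(u_j,1)=O(\log|s|)$. The difference $\log|1-b_js|-\log_+u_j$ is at most $2\min(u_j,1)$. It is at least $-2\min(u_j,1)$ unless $u_j\in[1/2,2]$. On the stated circles there are $O(k)$ such exceptional indices. Together they cost at most $\log(1/t)+O(k\log k)$, and $k\log k=o(\ell(s))$.

Let $\alpha>0$. By (3), $b_j\sim(\alpha j/A)^{-1/\alpha}$ uniformly. Hence $|s|^{-\alpha}\sum_j\delta_{u_j}$ converges vaguely on $(0,\infty)$ to $Au^{-1-\alpha}du$. The same relation shows that, in $|s|^{-\alpha}\sum_j|\log|1-b_js||$, the terms with very small or very large $u_j$ have a uniformly small total. For fixed small $\epsilon$, it follows that
$$\sum_j\log\max(|1-b_js|,\epsilon)=h(s)+\big(O(\epsilon)+o(1)\big)\ell(s),$$
uniformly in $\arg s$. This gives the upper bound.

On the stated circles, the truncation affects only indices with $|j-k|\le C\epsilon k$. Those with $|j-k|\ge k^{0.7}$ satisfy $|1-b_js|\ge c|j-k|/k$. Removing the truncation therefore costs at most
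$$\log(1/t)+Ck\epsilon\log(1/\epsilon)+Ck^{0.7}\log k.$$
Since $k\asymp\ell(s)$ and $\epsilon$ is arbitrary, the lower bound follows. ∎

**Proposition 5.** Let $\mathbf b,\mathbf b'\in\mathcal T(0,W)$ be deterministic sequences depending on $D$, and put $F=E_{\mathbf b}-E_{\mathbf b'}$. Suppose that $\max_{|s|\le1}|F|\le D^{-1/2+o(1)}$ and $k/m_D\to x\in(0,1)$. Then
$$|b_k'-b_k|\le g_k\,e^{-(1-o(1))R_D(x)}.$$

*Proof.* On the circles of Lemma 4 we have $\ell(s)\asymp R_D(x)$. It suffices to show that, on these circles,
$$\log|F(s)|\le h(s)-(1-o(1))R_D(x).\tag{10}$$
Indeed, fix $\eta\in(0,1)$ and take $t=e^{-(1-\eta)R_D(x)}$. Lemma 4 and (10) give $|F|<|E_{\mathbf b}|$ on both circles for large $D$. By Rouché's theorem, $E_{\mathbf b'}$ has $k-1$ zeros inside the smaller circle and $k$ inside the larger. Thus $|b'_k-b_k|\le tg_k$.

*The case $\alpha=0$.* On $\log|s|=0$ we have $\log|F|\le-L/2+o(L)$. On $\log|s|=m_D/A$, Lemma 4 gives $\log|F|\le L/2+o(L)$. Our circles have $\log|s|\sim xm_D/A$. Hadamard's three-circles theorem gives $\log|F|\le(2x-1)L/2+o(L)$ there. Since $h(s)\sim x^2L/2$, this is (10).

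*The case $\alpha>0$.* Fix $\epsilon\in(0,1-x)$. Put $m=(1-\epsilon)m_D$ and $b_*=(\alpha m/A)^{-1/\alpha}$, and change variables by $s=1/(b_*\xi)$. Then $h(s)=m\int\log|1-y/\xi|\,\sigma(dy)$. By Section A.3, $h/m-\Psi$ is harmonic off $[0,1]$. So
$$V(\xi)=\frac{\log|F(s)|-h(s)}{m}+\Psi(\xi)$$
is subharmonic on $\{\epsilon'<|\xi|<1/b_*\}\setminus[0,1]$, for any fixed $\epsilon'\in(0,1)$.

On the inner circle and on the slit, Lemma 4 gives $V\le o(1)+\max_{|\xi|=\epsilon'}\Psi$. On the outer circle $|s|=1$, and $\log(1/b_*)\sim\alpha^{-1}\log L$. There,
$$V\le-(1-o(1))\frac{L}{2m}+\frac{\log(1/b_*)}{\kappa}+O(1)
=\frac{\log L}{\alpha\kappa}\Big(1-\frac1{1-\epsilon}+o(1)\Big)<0.$$
Apply the maximum principle and then let $\epsilon'\to0$. We obtain $V\le o(1)$ on our circles, where $|\xi|\to((1-\epsilon)/x)^{1/\alpha}$. Therefore
$$\log|F(s)|\le h(s)-m\,\Psi\big(((1-\epsilon)/x)^{1/\alpha}\big)+o(m).$$
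Letting $\epsilon\to0$ and using (6) proves (10). ∎

**Proof of Theorem 2(a) and the first part of Theorem 3.** For $z\in[0,1)$ we have $G_{\mathbf b}(z)=(1-z)\sum_nz^n\,\mathbb P(N_1\le n\mid\mathbf b)$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) therefore puts $G_{\mathbf b}$ uniformly within $WD^{-1/2}$ of the empirical generating function, with probability at least $1-2e^{-2W^2}$.

The posterior draw $\mathbf b'$ has the same joint law with the data as $\mathbf b$. For large $W$, then, the following holds with probability close to one, uniformly in $D$: both sequences lie in $\mathcal T(0,W)$, and $\max_{[0,1]}|G_{\mathbf b}-G_{\mathbf b'}|\le2WD^{-1/2}$. On this event Theorem 1 supplies the bound on $F$ required in Proposition 5. This proves the first part of Theorem 3.

For Theorem 2(a), it suffices to show that $|b'_k-b_k|/g_k\to0$ for every sequence of such pairs and every sequence $k\le(1-\delta)m_D$. By passing to subsequences, we may assume that $k$ is constant or tends to infinity.

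If $k$ is constant, any limit pair has $F=0$ and hence equal weights, while $g_k$ is bounded below. If $k\to\infty$, choose $D'\le D$ with $k/m_{D'}\to1-\delta$, and apply Proposition 5 with $D'$ in place of $D$. ∎

## Appendix D: Proofs for Section 4, lower bounds

We reveal everything about $\mathbf b$ except one real number. We show that the lengths carry almost no information about this number, and that leaving it unknown makes $b_k$ uncertain.

### D.1 Hiding one coefficient

Let $S$ be a deterministic set of $n\ge2$ ranks with $k\in S$ and $\min S\ge3$. Put
$$P(v)=\prod_{j\in S}(v-b_j),\qquad X=P(0).$$
Let $\mathcal G$ be the sigma algebra generated by the weights with ranks outside $S$ and by the nonconstant coefficients of $P$. The critical points $\zeta_1,\dots,\zeta_{n-1}$ of $P$ are $\mathcal G$-measurable. Given $\mathcal G$, the number $X$ determines $\mathbf b$. Call a value of $X$ *admissible* if the roots of $P$ are real and leave the whole weight sequence strictly decreasing. Define
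$$H_j=\min_\pm|P(b_j\pm g_j/3)|,\qquad H=\Big(\sum_{j\in S}H_j^{-1}\Big)^{-1},\qquad Q=\max_{|v-b_k|\le g_k}\Big|\frac{P(v)}{v-b_k}\Big|,\qquad w=\frac HQ.$$
Since $H\le H_k\le Qg_k/3$, we have $w\le g_k/3$.

**Lemma 6.** There is a constant $C_0=C_0(\alpha,\theta)$ such that
$$\mathbb P\big(|\hat b-b_k|\le\eta w\mid\mathcal G\big)\le C_0\eta$$
for every $\mathcal G$-measurable $\hat b$ and every $\eta\in(0,1/6]$.

*Proof.* Given the other weights, $(b_j)_{j\in S}$ has law proportional to $\prod_j\nu(db_j)$, restricted by the ordering. The Jacobian from roots to coefficients is the Vandermonde determinant, whose square is $n^n\prod_i|P(\zeta_i)|$. So the conditional density of $X$ on its admissible set is
$$f(X)\propto|P(0)|^{-1-\alpha}\,|P(1)|^{\theta+\alpha-1}\prod_i|P(\zeta_i)|^{-1/2}.\tag{11}$$

Let $X$ be admissible and let $|t|\le H/2$. Then $P+t$ changes sign on each interval $[b_j-g_j/3,\,b_j+g_j/3]$ with $j\in S$. Hence $X+t$ is admissible.

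Between consecutive roots, $|P|$ is largest at the critical point, so $\sum_i1/|P(\zeta_i)|\le1/H$. Beyond the extreme roots $|P|$ is monotone, so $|P(0)|\ge H$ and $|P(1)|\ge H$. By (11),
$$C^{-1}\le f(X+t)/f(X)\le C\qquad\text{for }|t|\le H/2,$$
with $C=C(\alpha,\theta)$. As $f$ integrates to one, $f\le C^2/H$ on this interval.

Let $\mathcal X$ be the set of admissible values for which $|\hat b-b_k|\le\eta w$, and suppose it is nonempty. Choose $X_1\in\mathcal X$ with $w(X_1)\ge\frac12\sup_{\mathcal X}w$. For every $X\in\mathcal X$,
$$|b_k(X)-b_k(X_1)|\le3\eta\,w(X_1)\le g_k(X_1).$$
Writing $P_1$ for the polynomial at $X_1$, we get $|X-X_1|=|P_1(b_k(X))|\le3\eta H(X_1)$. Thus $\int_{\mathcal X}f\le6C^2\eta$. ∎

**Proposition 7.** Let $S$ depend on $D$, with $\min S\to\infty$ and $n=o(L)$. Suppose that, for some $c>0$,
$$\mathbb P\Big(\prod_{j\in S,\ j<\max S}b_j\le D^{-1/2-c}\Big)\to1.\tag{12}$$
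Then, in either model and for $\eta\in(0,1/6]$, estimators based on the lengths satisfy
$$\limsup_{D\to\infty}\ \sup_{\hat b}\ \mathbb P\big(|\hat b-b_k|\le\eta w\big)\le C_0\eta.$$

*Proof.* Condition on $\mathcal G$. For complex sequences $f$ on $\{0,1,\dots\}$, define
$$\|f\|_*=\sup_i\frac{(|f|*\pi_{b_1})(i)}{\pi_{b_1}(i)}.$$
The sequences of finite norm form a commutative Banach algebra under convolution. Its unit is $\pi_0$.

The formulas (1) are analytic in $b$. We check that $\|\pi_b\|_*$ is bounded for complex $|b|\le b_1/2$, with constants depending on $b_1$.

- For the BNBP, $|\pi_b(i)|\le C(1+i)^{r-1}(b_1/2)^i$ and $\pi_{b_1}(l-i)/\pi_{b_1}(l)\le C(1+i)b_1^{-i}$. The product of these bounds is summable in $i$.
- For the HBNBP, $|(a)_i|\le(|a|)_i$ gives $|\pi_b|\le C\pi_{b_1}$. Also $\pi_{b_1}(i)\asymp(1+i)^{-1-\tau(1-\beta b_1)}$, so $\pi_{b_1}*\pi_{b_1}\le C\pi_{b_1}$.

By Cauchy's estimates, $b\mapsto\pi_b$ is analytic near zero with values in the algebra. Choose $\rho=\rho(b_1)>0$ so that $\|\pi_b-\pi_0\|_*\le1/2$ for $|b|\le3\rho$. On this disc, $\Lambda(b)=\log\pi_b$ is analytic and has norm at most one.

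Put $\Pi=\prod_i\zeta_i$. The roots and critical points of $P$ interlace. Hence every admissible $X$ has sign $(-1)^n$ and modulus at most $\Pi$, and $\Pi$ is at most the product in (12). It follows that $\sqrt D\,\Pi\rho^{-n}\to0$ in probability. We may thus work on the $\mathcal G$-measurable event where $b_{\min S-1}\le\rho$ and $\Pi\rho^{-n}\le1/2$, whose probability tends to one.

Take admissible values $X$ and $\tilde X$, with roots $b_j$ and $\tilde b_j$. All these roots lie in $(0,\rho)$, so $|P|\ge\rho^n$ on $|v|=2\rho$. The residue theorem and integration by parts give
$$\Xi:=\sum_{j\in S}\big(\Lambda(\tilde b_j)-\Lambda(b_j)\big)
=-\frac1{2\pi i}\oint_{|v|=2\rho}\Lambda'(v)\log\Big(1+\frac{\tilde X-X}{P(v)}\Big)dv.$$
Therefore $\|\Xi\|_*\le4\Pi\rho^{-n}$.

The two length distributions satisfy $\tilde p=p*\exp\Xi$. Since $p$ has $\pi_{b_1}$ as a convolution factor, $|\tilde p-p|\le(e^{\|\Xi\|_*}-1)\,p$ pointwise. Their chi-squared divergence is thus $O(\Pi^2\rho^{-2n})$. The total variation distance between the laws of $D$ lengths is then $O(\sqrt D\,\Pi\rho^{-n})$, uniformly in $X$ and $\tilde X$.

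Given $\mathcal G$, we may therefore replace the data by data independent of $X$, at a cost that tends to zero in probability. Lemma 6 completes the proof. ∎

### D.2 Choosing the ranks

**Proposition 8.**

(a) If $k\sim(1+\delta)m_D$ with $\delta>0$, there are sets $S\ni k$ satisfying the hypotheses of Proposition 7 for which $g_k/w$ is bounded in probability.

(b) If $k/m_D\to x\in(0,1)$ and $\eta>0$, there are such sets for which $g_k/w\le e^{(1+\eta)R_D(x)}$ with probability tending to one.

*Proof.* In (a), take the center $M=k$. In (b), take $M=\lceil(1+\delta)m_D\rceil$ for a small $\delta>0$. The sets $S$ below do not depend on $W$. It therefore suffices to prove the bounds on $\mathcal T(M,W)$ for each fixed $W$ and large $D$. Our aim is to make $|P|$ smallest near $b_M$, up to a constant, and to make it grow quickly away from that point.

**The case $\alpha=0$.** Take $S=\{\lceil M^{0.9}\rceil,\dots,M\}$. For $j\in S$, (3) gives
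$$\log(1/b_j)=j/A+O(M^{0.6}),\qquad\log(b_j/b_M)=(M-j)/A+O(d_j^{0.6}),\qquad g_j\ge c\,b_jd_j^{-2}.$$
The product in (12) is $D^{-(1+\delta)^2/2+o(1)}$, and $n=O(\sqrt L)$. So the hypotheses of Proposition 7 hold.

For $v>0$, write
$$|P(v)|=\prod_{i\in S}\max(v,b_i)\cdot\prod_{i\in S}\big(1-e^{-|\log(v/b_i)|}\big).$$
For $v\in[b_j/2,2b_j]$, the first product is
$$|X|\exp\Big(\sum_{i\in S}\log_+(v/b_i)\Big)=|X|\exp\Big(\frac{(M-j)^2}{2A}+O(d_j^{1.6})\Big).$$
At $v=b_j\pm g_j/3$, every factor of the second product is at least $cd_j^{-2}$. Apart from $O(d_j^{0.6})$ indices, we also have $|\log(v/b_i)|\ge c|i-j|$. The second product is therefore at least $\exp(-Cd_j^{0.7})$. Summing the resulting bounds on $H_j^{-1}$ gives $H\ge c|X|$.

On the other hand, $g_kQ\le\prod_{i\in S}\max(2b_k,b_i)$. Hence
$$g_k/w\le C\exp\Big(\frac{(M-k)^2}{2A}+Cd_k^{1.6}\Big).$$
In (a) this is bounded. In (b) its logarithm is $(1+\delta-x)^2L/2+o(L)$, which suffices for small $\delta$.

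**The case $\alpha>0$: construction.** We measure weights in units of $b_M$. For small $\epsilon,\lambda>0$, define
$$\mu=M\,\frac{1-\epsilon}{\kappa_\epsilon}\int_{1+\epsilon}^{1/(2\epsilon)}\omega_{[\epsilon t,t]}\,\sigma(dt)
+\lambda\int_1^{M/2}\omega_{[1-u/M,\ 1+u/M]}\ d(u^{0.8}).\tag{13}$$
The first term supplies enough atoms for (12). The second creates a minimum of the potential at $1$ that is sharp enough to survive the Poisson fluctuations.

By (5), the first term is at most $(1-\epsilon)M\sigma$. The second is supported on $[1/2,3/2]$, and its density at $1+y/M$ is at most
$$\lambda M\int_{\max(1,|y|)}^\infty u^{-0.2}(u^2-y^2)^{-1/2}\,du\le C\lambda M.$$
We can therefore choose $\lambda=\lambda(\epsilon)$ so that $\mu\le M\sigma$.

Let $\xi_j=(j/M)^{-1/\alpha}$ and $\mu_j=\mu[\xi_j,\infty)$, with $\mu_0=0$. The increments of $\mu_j$ lie in $[0,1]$, because $M\sigma[\xi_j,\infty)=j$. Set
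$$S=\{j:\lfloor\mu_j\rfloor>\lfloor\mu_{j-1}\rfloor\}\cup\{k,M\}.$$
Then $S\subset[cM,CM]$, and $\#\{i\in S:i\le j\}=\mu_j+O(1)$. In particular,
$$n\sim M\,\frac{1-\epsilon}{\kappa_\epsilon}\big((1+\epsilon)^{-\alpha}-(2\epsilon)^\alpha\big).$$
For small $\epsilon$ this exceeds $(1+\delta/2)m_D/\kappa$, and it is $o(L)$. The product in (12) is at most $(CM^{-1/\alpha})^{n-1}\le D^{-(1+\delta/3)/2}$. So the hypotheses of Proposition 7 hold.

**The case $\alpha>0$: the potential.** Define
$$U(y)=\int\big(\log|1+y/M-\xi|-\log|1-\xi|\big)\,\mu(d\xi).$$
Every interval in (13) contains $1$. Thus $U(y)$ is the corresponding mixture of the nonnegative functions $U_I(1+y/M)$.

The first term of (13) contributes nothing when $|y|\le\epsilon M$. By the arccosh formula of Section A.3, the second contributes between $c|y|^{0.8}-C$ and $C|y|^{0.8}$ for $|y|=O(M)$. In particular,
$$U(y)\ge c|y|^{0.8}-C\qquad\text{for }|y|=O(M).\tag{14}$$

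Put $y_j=M(b_j/b_M-1)$. For $j$ of order $M$, (3) gives $(b_j/b_M)^{-\alpha}=j/M+O(d_j^{0.6}/M)$. For $j\in S$ we therefore have
$$y_j=M(\xi_j-1)+O(d_j^{0.6}),\qquad cd_j^{-2}\le Mg_j/b_M\le Cd_j^{0.6},$$
where the lower bound uses the second condition in $\mathcal T(M,W)$. The points $M(\xi_j-1)$ have spacings of order one. It follows that
$$\Delta(u):=\#\{j\in S:y_j\ge u\}-\mu[1+u/M,\infty)=O\big((1+|u|)^{0.6}\big).$$

Now integrate $\varphi(u)=\log_+|y-u|-\log_+|u|$ by parts against $d\Delta$. For $|u|\le2|y|+2$ we have $|\varphi'(u)|\le2/(1+|u|)+2/(1+|y-u|)$. Otherwise $|\varphi'(u)|\le2|y|/u^2$. The integral is therefore $O((1+|y|)^{0.7})$.

In the coordinate $u$, the measure $\mu$ has bounded density. Replacing $\log_+$ by $\log$ in its integral thus costs $O(1)$. We conclude that
$$\sum_{j\in S}\log_+|y-y_j|=\sum_{j\in S}\log_+|y_j|+U(y)+O\big((1+|y|)^{0.7}\big).\tag{15}$$

**The case $\alpha>0$: conclusion.** For $v=b_M(1+y/M)$ we have $|P(v)|=(b_M/M)^n\prod_{i\in S}|y-y_i|$. Put
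$$B=(b_M/M)^n\prod_{i\in S}\max(|y_i|,1).$$
At $v=b_j\pm g_j/3$, we have $cd_j-C\le|y|\le Cd_j$. Only $O(d_j^{0.6})$ of the factors $|y-y_i|$ are below one, and each is at least $cd_j^{-2}$. By (14) and (15),
$$H_j\ge B\exp\big(cd_j^{0.8}-Cd_j^{0.7}\big).$$
Summing reciprocals gives $H\ge cB$. Bounding $Q$ by (15), we obtain
$$\log(g_k/w)\le\max_{|y-y_k|\le Cd_k^{0.6}}U(y)+Cd_k^{0.7}.$$

In (a), $d_k=1$ and $y_k=0$, so the right side is bounded. In (b), put $\xi_*=((1+\delta)/x)^{1/\alpha}$. The right side is then
$$M\,\frac{1-\epsilon}{\kappa_\epsilon}\int_{1+\epsilon}^{1/(2\epsilon)}U_{[\epsilon t,t]}(\xi_*)\,\sigma(dt)+o(M).$$
The integrand vanishes for $t\ge\xi_*$. By bounded convergence, the coefficient of $M$ tends to $\Psi(\xi_*)$ as $\epsilon\to0$. Choose $\delta$ small and then $\epsilon$ small. By (6), the expression is at most $(1+\eta)R_D(x)$ for large $D$. ∎

**Proof of Theorem 2(b) and the second part of Theorem 3.** An estimator can ignore extra documents. In Theorem 2(b) we may therefore increase $D$ until $k\sim(1+\delta)m_D$. Use the sets of Proposition 8(a). For $B>0$ and $\eta\le1/(6B)$, Proposition 7 gives
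$$\limsup_{D\to\infty}\ \sup_{\hat b}\ \mathbb P\big(|\hat b-b_k|\le\eta g_k\big)\le C_0B\eta+\limsup_{D\to\infty}\mathbb P(g_k/w>B).$$
Let $\eta\to0$ and then $B\to\infty$.

For Theorem 3, apply Proposition 8(b) with $\eta/2$ in place of $\eta$. It shows that $g_ke^{-(1+\eta)R_D(x)}/w\to0$ in probability. Proposition 7 then gives the claim. ∎
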